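\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Counting Proofs for Age of Information Scheduling in Broadcast Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the broadcast network of Kadota, Sinha, Uysal-Biyikoglu, Singh and Modiano, in which a base station creates one packet per client in each frame and transmits over channels with independent errors and immediate feedback. Their main theorem states that Greedy scheduling minimizes the expected sum Age of Information when all clients have the same weight and channel reliability. We prove it by counting the clients whose information predates a fixed frame. The proof covers every finite horizon, initial state and tie-breaking rule, and it gives the optimal value explicitly.

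For arbitrary positive weights and reliabilities, over an infinite horizon, a second count shows that their Max-Weight and Whittle's Index policies are both $4$-optimal for every frame length. This one argument replaces two Lyapunov analyses and implies both of the original guarantees.
\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{T}{he} Age of Information (AoI) of a receiver measures how old its newest update is \cite{KYG}. When several receivers share an unreliable channel, the scheduler decides whose information is refreshed and whose keeps aging. Kadota \emph{et al.} \cite{source} studied this problem in a network with frames of $T$ slots. Their main result \cite[Theorem~5]{source} is that the Greedy policy, which serves the oldest client first, is optimal in symmetric networks. For general networks they bound the distance from optimality of several policies, including Max-Weight and Whittle's Index.

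The optimality proof in \cite{source} has three stages: Greedy is shown to follow a Round Robin pattern, the pattern is used to settle error-free channels, and a stochastic dominance argument handles errors. The shortest later proof known to us is the one that Sun, Uysal-Biyikoglu and Kompella \cite{SUK} gave for a related model. It is extended to transmission errors in \cite{SK} and used with one-slot frames in \cite[Proposition~1]{WZCZ}. It couples Greedy with a competing policy, sorts both age vectors, and shows by induction that $M$ coordinatewise inequalities, one per client, survive each delivery and re-sorting.

The Max-Weight and Whittle guarantees in \cite{source} each come from a quadratic Lyapunov drift, a comparison with a randomized policy, and a throughput optimality theorem taken from \cite{KLM}. Neither guarantee is bounded uniformly over networks. Constant factors are known when fresh packets are available in every slot. In \cite{KSM} they are $2$, $4$ and $8$ for randomized, Max-Weight and Whittle's Index policies, respectively. Drift arguments also handle a linear index \cite{KM}, and quadratic indices with observed channel states \cite{TKM}. For a related deterministic maintenance problem, a factor of $2$ was proved earlier in \cite{BBNS}.

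In this paper, we replace these arguments by counting. For Greedy, we fix a cutoff frame and follow a single integer: the number of clients whose information predates the cutoff. \emph{From the cutoff on, a delivery lowers this number by at most one, and under Greedy it lowers it by exactly one until it reaches zero.} There is no delivery order to establish, no vector to sort and no invariant between two systems to maintain. Two ingredients are already in \cite{source}: the sum of ages is split into such counts in Appendix~B, and channel states are attached to slots in Appendix~C. Our observation is that each count can be read directly from the definition of Greedy, errors included.

For Max-Weight and Whittle's Index, we bound the age of a waiting client by the square root of the index of the client served, up to a fixed weight. We then use the conservation law of Talak, Karaman and Modiano \cite[Lemma~1]{TKM}, whose one-line proof is included. No proof below relies on an outside result. We neither use nor reprove two other parts of \cite{source}: the large-network estimate for Greedy without symmetry, and the derivation of Whittle's index. The closed form of that index serves here as the definition of the policy.

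Sec.~\ref{sec.Model} states the model. Sec.~\ref{sec.Greedy} contains the entire proof of the main theorem. Sec.~\ref{sec.General}, which is independent of it, treats general networks, and Sec.~\ref{sec.End} concludes.

\section{SYSTEM MODEL}\label{sec.Model}
The model is that of \cite{source}. A base station (BS) serves $M$ clients during frames $k=1,2,\ldots$, each made of $T$ slots. When a frame starts, the BS creates a packet for every client and discards all older packets. A client is \emph{waiting} if it has not yet received the packet of the current frame.

In each slot the BS idles or transmits to one waiting client. Given the past and this choice, a transmission to client $i$ succeeds with probability $p_i\in(0,1]$. The BS learns the outcome at once. The class $\Pi$ consists of all policies, possibly randomized, whose decisions depend only on the past.

\subsection{Age of Information Formulation}
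Fix positive integer initial ages $\vec h_1=(h_{1,1},\ldots,h_{1,M})$. The \emph{stamp} $\tau_i$ of client $i$ starts at $1-h_{1,i}$ and is set to $k$ when the client receives a packet in frame $k$. Its \emph{age} in frame $k$ is $h_{k,i}=k-\tau_i$, with the stamp read at the start of that frame. If $d_{k,i}\in\{0,1\}$ indicates a delivery to client $i$ in frame $k$, then
\begin{equation}\label{eq.age}
h_{k+1,i}=h_{k,i}+1-d_{k,i}h_{k,i}\;.
\end{equation}
Given weights $\alpha_i>0$ and a horizon of $K$ frames, the goal is to minimize $\E[J_K^\pi]$ over $\pi\in\Pi$, where
\begin{equation}
J_K^\pi=\frac{1}{KM}\sum_{k=1}^K\sum_{i=1}^M\alpha_ih_{k,i}\;.
\end{equation}
The expected weighted sum AoI of \cite{source} equals $T\,\E[J_K^\pi]$ plus a constant, so it has the same minimizers. We write $x^+=\max(x,0)$.

\section{OPTIMALITY OF GREEDY}\label{sec.Greedy}
This section concerns the following policy, denoted $G$.

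\emph{Whenever some client is waiting, Greedy transmits to a waiting client of largest age. Any rule may resolve ties.}

\begin{theorem}[Optimality of Greedy]\label{theo.Greedy}
Suppose that $p_i=p\in(0,1]$ and $\alpha_i=\alpha>0$ for all $i$. Then, for all $M$, $T$, $K$ and $\vec h_1$,
\[
\E[J_K^G]\le\E[J_K^\pi]\quad\text{for every }\pi\in\Pi\;.
\]
\end{theorem}

\begin{proof}
Run any policy. Call a slot ON if it carries a successful transmission, and declare each idle slot ON independently with probability $p$. Every slot is then ON with probability $p$ given the past, so the ON indicators are i.i.d.\ whatever the policy.

Fix a frame $k$ and an integer $t\le k$, and call a client \emph{stale} while its stamp is below $t$. Let $m_t$ be the initial number of stale clients and $N_{t,k}$ their number at the start of frame $k$. Let $B_{t,k}$ be the number of ON slots in frames $\max(t,1),\ldots,k-1$. Before frame $k$, only these slots can remove a stale client, and each removes at most one. Hence
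\begin{equation}\label{eq.count}
N_{t,k}\ge(m_t-B_{t,k})^+\;.
\end{equation}
Greedy attains equality. Indeed, no client ever becomes stale, and in those frames every stale client is waiting and is older than every waiting client that is not stale. So Greedy transmits to a stale client as long as one remains.

At the start of frame $k$, client $i$ is stale for exactly $k-\tau_i=h_{k,i}$ of the cutoffs $t\le k$. Therefore
\begin{equation}\label{eq.sum}
\E\Big[\sum_{i=1}^Mh_{k,i}\Big]=\sum_{t\le k}\E[N_{t,k}]\ge\sum_{t\le k}\E\big[(m_t-B_{t,k})^+\big]\;,
\end{equation}
with equality for Greedy. The right-hand side does not depend on the policy. Summing over $k\le K$ completes the proof.
\end{proof}

\begin{remark}[Optimal value]
The right-hand side of \eqref{eq.sum} is an explicit finite sum, since $m_t=|\{i:h_{1,i}>1-t\}|$ and $B_{t,k}$ is binomial. For example, if all initial ages are $1$, the least expected sum of ages in frame $k$ of a symmetric network is
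\[
\sum_{a=0}^{k-1}\E\big[(M-\mathrm{Bin}(aT,p))^+\big]\;.
\]
\end{remark}

\begin{remark}[Stochastic dominance]
The $j$th largest age in frame $k$ equals $|\{t\le k:N_{t,k}\ge j\}|$. By \eqref{eq.count}, these ages are bounded below by fixed functions of the ON sequence, and Greedy meets all the bounds simultaneously. Thus, when all $p_i$ are equal, the same count shows that Greedy stochastically minimizes the process $(f(\vec h_k))_{k\ge1}$ for every symmetric non-decreasing $f$. This is the form of optimality considered in \cite{SUK,SK}, and for the sum of ages in \cite[Appendix~C]{source}.
\end{remark}

\section{AGE OF INFORMATION GUARANTEES}\label{sec.General}
From now on the values $p_i\in(0,1]$ and $\alpha_i>0$ are arbitrary, as are $M$, $T$ and $\vec h_1$, and $K\to\infty$. A policy $\pi$ is \emph{$\rho$-optimal} if $\limsup_K\E[J_K^\pi]\le\rho\liminf_K\E[J_K^\eta]$ for every $\eta\in\Pi$. Put
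\[
w_i=\sqrt{\alpha_ip_i}\,,\quad c_i=\sqrt{\frac{\alpha_i}{p_i}}\,,\quad S=\sum_{i=1}^Mc_i\,,\quad A=\sum_{i=1}^M\alpha_i\,,
\]
so that $\alpha_i/w_i=w_i/p_i=c_i$.

Two facts hold under every policy. First, let $u_{k,i}$ count the transmissions to client $i$ in frame $k$. Each succeeds with probability $p_i$ given the past, and $d_{k,i}$ counts the successes. Summing over the slots of the frame gives
\begin{equation}\label{eq.attempts}
\E[d_{k,i}\mid\vec h_k]=p_i\,\E[u_{k,i}\mid\vec h_k]\;.
\end{equation}
Second, telescoping \eqref{eq.age} gives the conservation law
\begin{equation}\label{eq.conserve}
\sum_{k=1}^Kd_{k,i}h_{k,i}=K+h_{1,i}-h_{K+1,i}\le K+h_{1,i}\;.
\end{equation}

\subsection{Universal Lower Bound}
The next statement is \cite[Theorem~6]{source}. As in that paper, we cut time at deliveries. Bounding each piece by a tangent line avoids limits along sample paths and any restriction on the policy.

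\begin{theorem}[Lower Bound]\label{theo.LB}
Every $\pi\in\Pi$ satisfies
\[
\liminf_{K\to\infty}\E[J_K^\pi]\ge L_B:=\frac{S^2+TA}{2MT}\;.
\]
\end{theorem}

\begin{proof}
Let $D_i=\sum_{k\le K}d_{k,i}$. Cutting after each frame with a delivery to client $i$ splits the horizon into $D_i+1$ blocks, the last possibly empty. In a block of $\ell$ frames, the ages of that client add up to at least $\ell(\ell+1)/2\ge\ell(y+\frac12)-y^2/2$, for any real $y$. Thus
\[
\sum_{k=1}^Kh_{k,i}\ge K\Big(y+\frac12\Big)-\frac{y^2}{2}(D_i+1)\;.
\]
Take $y=S/(Tw_i)$, multiply by $\alpha_i/K$, sum over $i$ and take expectations:
\[
M\,\E[J_K^\pi]\ge\frac{S^2}{T}+\frac A2-\frac{S^2}{2KT^2}\sum_{i=1}^M\frac{\E[D_i]+1}{p_i}\;.
\]
By \eqref{eq.attempts}, $\sum_i\E[D_i]/p_i$ is the expected number of transmissions, which is at most $KT$. Now let $K\to\infty$.
\end{proof}

\subsection{Stationary Randomized Policy}
Fix positive numbers $\mu_1,\ldots,\mu_M$ with sum $1$.

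\emph{In each slot, the Randomized policy $R$ independently draws client $i$ with probability $\mu_i$. It transmits to that client if it is waiting, and idles otherwise.}

\begin{theorem}[Performance of Randomized]\label{theo.R}
In every network,
\begin{equation}\label{eq.R}
\lim_{K\to\infty}\E[J_K^R]\le\frac1{MT}\Big(\sum_{i=1}^M\frac{\alpha_i}{p_i\mu_i}+(T-1)A\Big)\;.
\end{equation}
With $\mu_i=c_i/S$, the policy is $2$-optimal.
\end{theorem}

\begin{proof}
Let $z=p_i\mu_i$. Whatever the past, a frame contains a delivery to client $i$ with probability $q=1-(1-z)^T$. By \eqref{eq.age}, $\E[h_{k+1,i}]=1+(1-q)\E[h_{k,i}]$, so $\E[h_{k,i}]\to1/q$. Moreover,
\[
(1-z)q=z\sum_{n=1}^T(1-z)^n\ge Tz(1-q)\;,
\]
which rearranges to $1/q\le(1/z+T-1)/T$. This proves \eqref{eq.R}. For $\mu_i=c_i/S$, the sum in \eqref{eq.R} equals $S^2$, so the bound is below $2L_B$.
\end{proof}

The upper bound behind \cite[Theorem~10]{source} is \eqref{eq.R} with $\sum_i\alpha_i/p_i\ge A$ in place of $A$, so that theorem follows.

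\subsection{Max-Weight and Whittle's Index Policies}
Let $r_i=1-(1-p_i)^T$. Given the past, each slot fails to deliver to client $i$ with probability at least $1-p_i$. Hence $\E[d_{k,i}]\le r_i$ under every policy. Fix constants $Y_i$ with
\begin{equation}\label{eq.Y}
0\le Y_i\le2/r_i\;.
\end{equation}

\emph{Whenever some client is waiting, the Index policy $I$ transmits to a waiting client that maximizes $p_i\alpha_ih_{k,i}(h_{k,i}+Y_i)$. Any rule may resolve ties.}

The Max-Weight policy of \cite{source} is the case $Y_i=2$, and the Whittle's Index policy is the case $Y_i=(2-r_i)/r_i$. Both satisfy \eqref{eq.Y}.

\begin{theorem}[Performance of Max-Weight and Whittle]\label{theo.I}
In every network, under an Index policy satisfying \eqref{eq.Y}, each client $i$ has
\begin{equation}\label{eq.client}
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\E[h_{k,i}]\le\frac{2S}{Tw_i}+\frac{T-1}{T}\;.
\end{equation}
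Consequently, the policy is $\rho^I$-optimal with
\begin{equation}\label{eq.rho}
\rho^I=\frac{4S^2+2(T-1)A}{S^2+TA}<4\;.
\end{equation}
\end{theorem}

\begin{proof}
The policy ranks waiting clients by the square root of the index, $x_{k,j}=w_j\sqrt{h_{k,j}(h_{k,j}+Y_j)}$. This \emph{score} satisfies
\begin{equation}\label{eq.score}
w_jh_{k,j}\le x_{k,j}\le w_j(h_{k,j}+Y_j/2)\;.
\end{equation}
We bound the total score served in frame $k$, namely $X_k=\sum_ju_{k,j}x_{k,j}$, from both sides.

Client $i$ is waiting in the first slot of the frame, and in all $T$ slots if $d_{k,i}=0$. In each such slot the BS serves a score of at least $x_{k,i}$. Hence
\[
X_k\ge w_ih_{k,i}\big(T-(T-1)d_{k,i}\big)\;.
\]
On the other hand, \eqref{eq.attempts}, \eqref{eq.score} and $Y_j\E[d_{k,j}]\le2$ give
\[
\E[X_k]=\sum_{j=1}^M\frac{\E[d_{k,j}x_{k,j}]}{p_j}\le\sum_{j=1}^Mc_j\big(\E[d_{k,j}h_{k,j}]+1\big)\;.
\]
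Combine the two bounds and average over $k\le K$. By \eqref{eq.conserve}, the average of each $d_{k,j}h_{k,j}$ is at most $1+O(1/K)$, so
\[
\frac{Tw_i}{K}\sum_{k=1}^K\E[h_{k,i}]\le2S+(T-1)w_i+O(1/K)\;.
\]
This is \eqref{eq.client}. Multiplying \eqref{eq.client} by $\alpha_i/M$ and summing over $i$ yields
\[
\limsup_{K\to\infty}\E[J_K^I]\le\frac{2S^2+(T-1)A}{MT}=\rho^IL_B\;,
\]
and Theorem~\ref{theo.LB} finishes the proof.
\end{proof}

The Max-Weight guarantee of \cite[Theorem~12]{source} is
\[
\rho^{MW}=\frac{4S^2+4(T-1)\sum_i\alpha_i/p_i}{S^2+TA}\;.
\]
The Whittle guarantee $\rho^{WI}$ of \cite[Theorem~17]{source} is obtained from it by enlarging each $\alpha_i$ in the numerator, including within $S$, to $\alpha_i(1+2/r_i)^2/2$. Thus $\rho^I\le\rho^{MW}\le\rho^{WI}$ in every network, and Theorem~\ref{theo.I} implies both results. The gap can be arbitrarily large: for $M=1$ and $p_1=1/T$ we have $\rho^{MW}=2T$.

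\begin{remark}[A smaller constant]
The AM--GM inequality for $3h$ and $h+Y$ gives $\sqrt{h(h+Y)}\le(4h+Y)/(2\sqrt3)$. With this upper bound in \eqref{eq.score}, the same proof replaces $2S$ by $\sqrt3\,S$ in \eqref{eq.client}. Every Index policy satisfying \eqref{eq.Y} is therefore $2\sqrt3$-optimal.
\end{remark}

\section{CONCLUDING REMARKS}\label{sec.End}
In a symmetric network, Greedy is optimal because, for all cutoffs at once, it removes stale clients as fast as the channel allows. In a general network, Max-Weight and Whittle's Index stay within a constant factor of the long-run optimum for two reasons: a waiting client never outscores the client served, and the ages that a client has at its deliveries add up to at most the elapsed time plus its initial age. We do not know the best constant for these two policies.

\end{document}
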